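# The best conditioned solution of a primal feasible multifold conic system

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheung, Cucker, and Peña showed that, for norms compatible with the cones, the condition number of a strictly feasible system $A_jy\in K_j$, $j=1,\dots,r$, is the condition of its best conditioned solution. We determine how far this extends to the alternative system $A^*x=0$, $x\in K^*$, with errors measured in the canonical norm at $x$. Let $y$ range over a Euclidean space of dimension at most $m$, let the cones have barrier parameters $\nu_1\ge\dots\ge\nu_r$, and let the alternative system be feasible with condition number at most $t$. Then it has a solution of condition $O(t\sqrt{\min\{m,d\}})$, where $d=\nu_1+\dots+\nu_k+k\log(2r/k)$ and $k=\min\{r,\lceil t^2\rceil\}$. We prove a matching lower bound, for all $m\ge2$ and $t\ge3$, over every product of irreducible symmetric cones of ranks $\nu_j$ and total dimension at least three. For an arbitrary norm on the variables, the best factor valid for all cones is the 1-summing constant of that norm.

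**Key words.** condition numbers, conic systems, lower bounds, self-concordant barriers

**AMS subject classifications.** Primary, 90C25; Secondary, 90C31, 65F35

## 1. Introduction

### 1.1. Multifold conic systems and the condition of their solutions

Let $Y\neq\{0\}$ and $X_1,\dots,X_r$ be finite-dimensional real normed spaces. Let $K_j\subseteq X_j$ be closed convex cones that are pointed and have nonempty interior. Write $X=\prod X_j$ and $K=\prod K_j$. A linear map $A=(A_1,\dots,A_r):Y\to X$ defines the system

$$Ay\in K \tag{1.1}$$

and its alternative

$$A^*x=0,\qquad x\in K^*. \tag{1.2}$$

A solution is *strict* if $Ay\in\operatorname{int}K$, or $x\in\operatorname{int}K^*$, respectively. We write $\preceq$ for the order induced by any of these cones.

Following Cheung, Cucker, and Peña [5], fix $e=(e_1,\dots,e_r)\in\operatorname{int}K$. We assume throughout their *norm compatibility condition*:

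$$\|e_j\|=1,\qquad -\|u\|e_j\preceq u\preceq\|u\|e_j\quad\text{for all }u\in X_j. \tag{NC}$$

It implies that $\|s\|^*=\langle s,e_j\rangle$ for $s\in K_j^*$. It holds for the *canonical norm* at $e_j$, which is defined at an interior point $s$ of any of our cones by

$$\|h\|_s:=\min\{\varepsilon\ge0:\ -\varepsilon s\preceq h\preceq\varepsilon s\}.$$

Perturbations of the data are measured by

$$\operatorname{dist}_\alpha(A,\widetilde A):=\max_j\frac{\|A_j-\widetilde A_j\|}{\alpha_j}.$$

We always assume that $\alpha_j>0$ and $\alpha_j\ge\|A_j\|$, so no block is rigid. With $\lambda^j_{\min}(u):=\max\{s:se_j\preceq u\}$, let

$$v_{A,\alpha}(y):=\min_j\frac{\lambda^j_{\min}(A_jy)}{\alpha_j\|y\|},\qquad \overline v_{A,\alpha}:=\max_{y\ne0}v_{A,\alpha}(y),\qquad C_\alpha(A):=\frac1{|\overline v_{A,\alpha}|}\ge1 .$$

Let $\mathcal D$ and $\mathcal P$ be the sets of maps with $\overline v_{A,\alpha}>0$ and $\overline v_{A,\alpha}<0$, respectively. Thus $A\in\mathcal D$ when (1.1) has a strict solution, and $A\in\mathcal P$ when $A$ is injective and (1.2) has a strict solution.

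By [5, Thm. 1.1], $1/C_\alpha(A)$ is the distance from $A$ to the set of ill-posed instances. The weights $\alpha_j=\max_i\|A_i\|$ give Renegar's condition number [12]. The weights $\alpha_j=\|A_j\|$ give an extension of the condition number in [4].

For $A\in\mathcal D$, this theorem is also a statement about the sensitivity of individual solutions. If $y$ is a strict solution of (1.1), then (NC) gives

$$\sup_{\operatorname{dist}_\alpha(A,\widetilde A)\le\delta}\|\widetilde Ay-Ay\|_{Ay}=\frac{\delta}{v_{A,\alpha}(y)}.$$

So $C_\alpha(A)$ is the least relative sensitivity of the slack $Ay$ among all strict solutions.

For $A\in\mathcal P$, the counterpart in [5] is Proposition 2.6 of that paper. It produces a solution of (1.2) whose blocks $x_j$ have a guaranteed relative distance to $\partial K_j^*$. The guarantee deteriorates with $r$, and for half-lines it says only that $x$ is strict. Peña and Roshchina [11] relate the distance to infeasibility to several other measures of depth and symmetry. Here we ask instead whether the condition number still describes the sensitivity of the least sensitive solution.

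### 1.2. Statement of the main results

Let $A\in\mathcal P$ and let $x$ be a strict solution of (1.2). The relative correction that $x$ may need after a perturbation of size $\delta$ is

$$\operatorname{err}_\alpha(A,x,\delta):=\sup_{\operatorname{dist}_\alpha(A,\widetilde A)\le\delta}\ \min\{\|\widetilde x-x\|_x:\ \widetilde A^*\widetilde x=0,\ \widetilde x\in K^*\}.$$

Define the *condition of $x$* and the *best condition of a solution* by

$$\kappa_\alpha(A,x):=\lim_{\delta\downarrow0}\frac{\operatorname{err}_\alpha(A,x,\delta)}{\delta},\qquad \overline\kappa_\alpha(A):=\inf_{x\text{ strict}}\kappa_\alpha(A,x).$$

The limit exists by Proposition 2.2 below. For the orthant, $\|\widetilde x-x\|_x=\max_j|\widetilde x_j-x_j|/x_j$, so $\kappa_\alpha$ is a componentwise condition number in the tradition of [9]. Corrections measured relative to an interior point also occur in the sensitivity analysis of interior-point iterates [15].

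Suppose that $K_j$ has a $\nu_j$-logarithmically homogeneous self-concordant barrier, and number the blocks so that $\nu_1\ge\dots\ge\nu_r\ge1$. For a symmetric cone, $\nu_j$ can be taken to be its rank. For $t\ge1$ define the *effective dimension*

$$d(t):=\nu_1+\dots+\nu_k+k\log\frac{2r}{k},\qquad k:=\min\{r,\lceil t^2\rceil\}. \tag{1.3}$$

Here $\log$ has base 2. The right-hand side increases with $k$, because $\nu_j\ge1$ and $k\log(2r/k)$ has derivative greater than $-1$ on $[1,r]$. Its quotient by $k$ is nonincreasing in $k$.

Our main results, proved in section 3, are the following.

**Theorem 1.1.** *Let $Y$ be Euclidean of dimension $m$, and let the cones have barriers as above. If $A\in\mathcal P$ and $t=C_\alpha(A)$, then*

$$\overline\kappa_\alpha(A)<400\,t\sqrt{\min\{m,d(t)\}}.$$

**Theorem 1.2.** *Let $K_1,\dots,K_r$ be irreducible symmetric cones of ranks $\nu_1\ge\dots\ge\nu_r$, with canonical norms, and assume that $\dim X\ge3$. Let $m\ge2$ be an integer and $t\ge3$. There are a Euclidean space $Y$ of dimension at most $m$ and a map $A\in\mathcal P$, with $\|A_j\|=1$ for every $j$, such that for $\alpha=(1,\dots,1)$*

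$$C_\alpha(A)\le t\qquad\text{and}\qquad\overline\kappa_\alpha(A)\ge\frac{t}{34}\sqrt{\min\{m,d(t)\}}.$$

Since all blocks have norm one, Theorem 1.2 applies to both standard choices of weights. The only symmetric cones it leaves out are $\mathbb R_+$ and $\mathbb R_+^2$.

Together the theorems determine the worst value of $\overline\kappa_\alpha(A)$ subject to $C_\alpha(A)\le t$. For $t\ge3$ and unrestricted Euclidean dimension, its order is as follows.

| Cone $K$, with $\dim X\ge 3$ | Worst value of $\overline\kappa_\alpha(A)$ |
|---|---|
| One semidefinite cone of order $n$ | $t\sqrt n$ |
| $r\le t^2$ half-lines or second-order cones of any dimensions | $t\sqrt r$ |
| $r\ge t^2$ such cones | $t^2\sqrt{\log(2r/t^2)}$ |
| $r\ge t^2$ semidefinite cones of order $n$ | $t^2\sqrt{n+\log(r/t^2)}$ |

In particular, no function of the condition number alone bounds the condition of the best solution of (1.2). The multifold structure nevertheless limits the loss: only the $\lceil t^2\rceil$ largest barrier parameters matter, and the other blocks contribute through the logarithm of their number.

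For a general norm on $Y$, let $\pi_1(Y)$ be its *1-summing constant*. This is the least number such that every finite family in $Y$ satisfies

$$\sum_i\|y_i\|\le\pi_1(Y)\max_{\epsilon_i=\pm1}\Big\|\sum_i\epsilon_iy_i\Big\|.$$

**Theorem 1.3.** *For any norm on $Y$, any cones with norms satisfying* (NC), *and any $A\in\mathcal P$,*

$$\tfrac12C_\alpha(A)\le\overline\kappa_\alpha(A)\le\pi_1(Y)\,C_\alpha(A).$$

*For every $Y$, the factor $\pi_1(Y)$ is the smallest one valid for all $r$, even if all the cones are half-lines and $\alpha_j=\|A_j\|=1$.*

One always has $\pi_1(Y)\ge\sqrt{\dim Y}$, since the latter is the 2-summing constant [8]. Hence there is no norm on a high-dimensional $Y$ for which the gap disappears.

### 1.3. Geometric interpretation and related work

Take $\alpha=(1,\dots,1)$, and let $K$ be the orthant, so that $A$ has rows $a_j\in Y^*$. For $A\in\mathcal P$, the number $1/C_\alpha(A)$ is the radius of the largest ball about $0$ in the polytope $\operatorname{conv}\{a_j\}$. If $\sum x_j=1$, Proposition 2.2 shows that $1/\kappa_\alpha(A,x)$ is the corresponding radius for the zonotope $\sum_jx_j[-a_j,a_j]$. The polytope may use different weights in different directions. A single solution must serve all directions at once.

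Put $\nu=\sum_j\nu_j$. The usual Dikin ellipsoid argument at the analytic center of $\{y:e+Ay\in K\}$ gives a solution of condition at most $\nu t$. For Euclidean $Y$, a bound $O(t\sqrt\nu)$ can be obtained by combining Proposition 2.3 below with linear-size sparsification of sums in cones. Such sparsification originates with Batson, Spielman, and Srivastava [1]. Saunderson [13] extended it to a class that includes all hyperbolicity cones. For general barriers, see Friedland [7] and the theorem of Liu reported there.

We have $d(t)\le2\nu$, and $d(t)$ may be exponentially smaller than $\nu$. To reach it, we discard a different set of terms in each block. The barrier potential used for this is inspired by [1] and by its probabilistic version in [14]. Our selection of a large subfamily with small signed sums is in the spirit of Bourgain and Tzafriri [3].

## 2. Characterizations and examples

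Replacing $A_j$ by $A_j/\alpha_j$ and $x_j$ by $\alpha_jx_j$ preserves solutions and their relative errors. We therefore assume from now on that

$$\alpha=(1,\dots,1),\qquad\|A_j\|\le1,$$

and omit the subscript $\alpha$.

### 2.1. Formulas for the condition of a solution

**Lemma 2.1.** *Let $t>0$. Then $A\in\mathcal P$ and $C(A)\le t$ if and only if $Ay\preceq e$ implies $\|y\|\le t$. In this case, for all $w,z\in Y$ and $s\in\mathbb R$,*

$$A(z+w)\preceq se\ \text{ and }\ A(z-w)\preceq se\quad\Longrightarrow\quad\|w\|\le ts. \tag{2.1}$$

*Proof.* Assume that $\overline v_A\le-1/t$ and $Ay\preceq se$. If $y\ne0$, then $-s\le v_A(-y)\|y\|\le-\|y\|/t$. If $y=0$, then $s\ge0$. In either case $\|y\|\le ts$. Applying this to $y=z\pm w$ gives (2.1).

Conversely, assume that $v_A(y)>-1/t$ for a unit vector $y$. Then $Ay\succeq-se$ for some $0<s<1/t$. The vector $y'=-y/s$ satisfies $Ay'\preceq e$ and $\|y'\|>t$. ∎

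For $x\in\operatorname{int}K^*$, the norm on $X$ dual to $\|\ \|_x$ is

$$\|w\|_x^*=\max_{-x\preceq h\preceq x}\langle h,w\rangle=\min\{\langle x,u\rangle:\ -u\preceq w\preceq u\}. \tag{2.2}$$

The second equality is conic duality. Indeed, the dual of the last problem maximizes $\langle p-q,w\rangle$ over $p,q\in K^*$ with $p+q=x$, and both problems are strictly feasible.

**Proposition 2.2.** *Let $A\in\mathcal P$ and let $x$ be a strict solution of* (1.2). *Then*

$$\kappa(A,x)=\frac{\langle x,e\rangle}{\min_{\|y\|=1}\|Ay\|_x^*}. \tag{2.3}$$

*More precisely, if $\kappa$ denotes the right-hand side and $0<\kappa\delta\le1/2$, then*

$$\frac{\kappa\delta}{1+\kappa\delta}\le\operatorname{err}(A,x,\delta)\le\frac{\kappa\delta}{1-\kappa\delta}.$$

*Proof.* Let $\beta$ and $\sigma$ be the numerator and denominator in (2.3). Both are positive.

Suppose that $\operatorname{dist}(A,\widetilde A)\le\delta$. By (NC) and (2.2), $\|(\widetilde A-A)y\|_x^*\le\delta\beta\|y\|$. Consequently

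$$\|\widetilde A^*x\|^*\le\delta\beta,\qquad\|\widetilde Ay\|_x^*\ge(\sigma-\delta\beta)\|y\|.$$

The second inequality compares support functions. It shows that the image under $\widetilde A^*$ of the unit ball of $\|\ \|_x$ contains the ball of radius $\sigma-\delta\beta$ in $Y^*$. Hence there is $h$ with $\widetilde A^*(x+h)=0$ and $\|h\|_x\le\delta\beta/(\sigma-\delta\beta)\le1$. In particular $x+h\in K^*$, which gives the upper bound.

For the lower bound, choose a unit vector $y$ attaining $\sigma$ and a unit functional $y^*$ with $\langle y^*,y\rangle=1$. Let $\widetilde A=A+\delta\langle y^*,\cdot\rangle e$. If $\widetilde A^*(x+h)=0$ and $\varepsilon=\|h\|_x$, then

$$0=\langle h,Ay\rangle+\delta\langle x+h,e\rangle\ge-\varepsilon\sigma+\delta(1-\varepsilon)\beta.$$

Thus $\varepsilon\ge\kappa\delta/(1+\kappa\delta)$. ∎

The next characterization deals with all solutions simultaneously. A *certificate of value $\mu$* consists of a vector $z\in Y$ and finitely many pairs $(y_i,u_i)\in Y\times X$ such that

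$$\sum_i\|y_i\|=1,\qquad-u_i\preceq Ay_i\preceq u_i,\qquad\sum_iu_i+Az\preceq\mu e. \tag{2.4}$$

Note that these conditions force $u_i\in K$.

**Proposition 2.3.** *For $A\in\mathcal P$, the infimum of the values of certificates is $1/\overline\kappa(A)$.*

*Proof.* Given a certificate and a strict solution $x$, formula (2.2) yields

$$\min_{\|y\|=1}\|Ay\|^*_x\le\sum_i\|Ay_i\|_x^*\le\Big\langle x,\sum_iu_i\Big\rangle\le\mu\langle x,e\rangle.$$

So $\mu\ge1/\overline\kappa(A)$.

Now let $\mu>0$ and suppose that there is no certificate of value $\mu$. Let $\mathcal U\subseteq K$ be the set of $u$ such that $-u\preceq Ay\preceq u$ for some unit vector $y$. Then $\mu e$ lies outside the open convex set

$$\Omega=\operatorname{conv}\mathcal U+AY+\operatorname{int}K.$$

Thus some $x\ne0$ satisfies $\langle x,\omega\rangle\ge\mu\langle x,e\rangle$ for all $\omega\in\Omega$. Since $x$ is bounded below on $\Omega$, we have $A^*x=0$ and $x\in K^*$. Scale $x$ so that $\langle x,e\rangle=1$. Then $\langle x,u\rangle\ge\mu$ for all $u\in\mathcal U$.

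Take a strict solution $x^0$ with $\langle x^0,e\rangle=1$. For $0<\theta<1$, the point $x^\theta=(1-\theta)x+\theta x^0$ is a strict solution, and $\langle x^\theta,u\rangle\ge(1-\theta)\mu$ on $\mathcal U$. By (2.2) and (2.3), $1/\kappa(A,x^\theta)\ge(1-\theta)\mu$. Letting $\theta\downarrow0$ gives $\mu\le1/\overline\kappa(A)$. ∎

Taking $z=0$ and rescaling, we obtain the form used in the examples:

$$-u_i\preceq Ay_i\preceq u_i,\quad\sum_iu_i\preceq\mu e\quad\Longrightarrow\quad\overline\kappa(A)\ge\frac1\mu\sum_i\|y_i\|\qquad(\mu>0). \tag{2.5}$$

### 2.2. Systems all of whose solutions are sensitive

In this subsection $Y$ is Euclidean. In Examples 1, 2, and 4 the blocks are semidefinite cones $\mathbf S^{\nu_j}_+$, with $e_j=\mathrm I$ and the spectral norm. For $w\in\mathbb R^{n-1}$ let

$$\operatorname{Arr}(w):=\begin{bmatrix}0&w^{\mathsf T}\\ w&0\end{bmatrix}\in\mathbf S^n.$$

Its extreme eigenvalues are $\pm\|w\|$. We index its rows from $0$ and write $E_{il}$ for the matrix units.

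**Example 1** (one semidefinite block). Let $r=1$, $n\ge2$, and $Ay=\operatorname{Arr}(y)$. Then $C(A)=1$. Let $y_i$ be the $i$th coordinate vector divided by $\sqrt{n-1}$, and let $u_i=E_{00}/(n-1)+E_{ii}$. We have $-u_i\preceq Ay_i\preceq u_i$ and $\sum u_i=\mathrm I$. Hence $\overline\kappa(A)\ge\sqrt{n-1}$.

By contrast, the map $y\mapsto(0,y)$ with a second-order cone has the same function $v_A$, and its solution $x=(1,0)$ has condition $1$.

**Example 2** (several large blocks). Let $J\subseteq\{1,\dots,r\}$ satisfy $1\le|J|\le t^2/2$. For $j\in J$ let $p_j$ be an integer with $1\le p_j\le\nu_j-2$. Put

$$\overline p=\sum_{j\in J}p_j,\qquad b_j=\Big(1+\frac{t^2p_j}{2\overline p}\Big)^{1/2},\qquad Y=\mathbb R\times\prod_{j\in J}\mathbb R^{p_j}.$$

For $y=(\xi,(w_j)_{j\in J})$ define

$$A_jy=\operatorname{Arr}(w_j/b_j,\ \xi,\ 0,\dots,0)\quad(j\in J),\qquad A_jy=\xi\,\mathrm I\quad(j\notin J).$$

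Every block has norm one. If $Ay\preceq e$, then $\|w_j\|^2\le b_j^2(1-\xi^2)$ for $j\in J$. Since $\sum b_j^2\le t^2$, it follows that $\|y\|\le t$. By Lemma 2.1, $A\in\mathcal P$ and $C(A)\le t$.

For $j\in J$ and $1\le i\le p_j$, let $y_{ji}$ be $b_j/\sqrt{p_j}$ times the $i$th coordinate vector of the factor $\mathbb R^{p_j}$. Let $u_{ji}$ have $j$th block $E_{00}/p_j+E_{ii}$ and all other blocks zero. Then $-u_{ji}\preceq Ay_{ji}\preceq u_{ji}$ and $\sum u_{ji}\preceq e$. By (2.5),

$$\overline\kappa(A)\ge\sum_{j\in J}b_j\sqrt{p_j}\ge t\sqrt{\overline p/2},\qquad\dim Y=\overline p+1. \tag{2.6}$$

**Example 3** (many blocks). Here the cones are arbitrary. Let $p,q\ge1$ be integers with

$$2q\,3^p\le r,\qquad4q+1\le t^2. \tag{2.7}$$

Let $G$ be a maximal set of unit vectors in $\mathbb R^p$ at mutual distance at least $1$. Comparing volumes gives $|G|\le3^p$. Maximality gives $\max_{g\in G}\langle g,w\rangle\ge\|w\|/2$ for every $w$.

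Put $a=2\sqrt q/t$, so that $1-a^2\ge1/t^2$. On $Y=\mathbb R\times(\mathbb R^p)^q$ consider the unit functionals

$$(\xi,w_1,\dots,w_q)\longmapsto\pm\sqrt{1-a^2}\,\xi+a\langle g,w_l\rangle,\qquad g\in G,\quad1\le l\le q.$$

List all of them as $\varphi_1,\dots,\varphi_r$, with repetitions if necessary, and set $A_jy=\varphi_j(y)e_j$.

Suppose that $Ay\preceq e$ and put $s=\sqrt{1-a^2}\,|\xi|$. Then $s\le1$ and $\|w_l\|\le2(1-s)/a$ for every $l$. Therefore

$$\|y\|^2\le t^2s^2+t^2(1-s)^2\le t^2,$$

so $A\in\mathcal P$ and $C(A)\le t$.

Let $y_i$ run through the $pq$ coordinate vectors of $(\mathbb R^p)^q$, and put $u_i=(|\varphi_j(y_i)|e_j)_j$. Since $\|g\|_1\le\sqrt p$ for $g\in G$, we have $\sum u_i\preceq a\sqrt p\,e$. By (2.5),

$$\overline\kappa(A)\ge\frac t2\sqrt{pq},\qquad\dim Y=pq+1. \tag{2.8}$$

*Remark* 2.4. The bound (2.8) remains true if errors are measured by the smaller quantity $\max_j\|\widetilde x_j-x_j\|^*/\|x_j\|^*$. To see this, perturb only the functionals $\varphi_j$. The vector $(\langle x_j,e_j\rangle)_j$ solves the polyhedral system with rows $\varphi_j$, to which (2.8) applies. Its componentwise relative error is at most the quantity above.

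**Example 4** (prescribed condition number). Let $t\ge3$ and $\dim X\ge3$. If $\nu_1\ge2$, take $Y=\mathbb R$, $A_1y=y\operatorname{diag}(1,-1/t,0,\dots,0)$, and $A_jy=y\,\mathrm I$ for $j>1$.

Otherwise all the cones are half-lines and $r\ge3$. Take $Y=\mathbb R^2$ and the rows $(1,0)$ and $(-1/t,\pm\sqrt{1-t^{-2}})$, with repetitions. They form a triangle containing $0$, with one side at distance $1/t$ from $0$ and two at distance $\sqrt{(1-1/t)/2}\ge1/t$.

In both cases the blocks have norm one, $A\in\mathcal P$, and $C(A)=t$.

### 2.3. Well-conditioned solutions far from the boundary

Let $\tau_j$ be the width of $K_j^*$, that is, the largest radius of a ball contained in $K_j^*$ whose center has norm one. For $\alpha_j=\|A_j\|$, the solution in [5, Prop. 2.6] is shown to satisfy

$$\frac{\operatorname{dist}(x_j,\partial K_j^*)}{\|x_j\|^*}\ge\frac{\tau_j}{rt+1},\qquad t=C(A).$$

The number $r$ can be replaced by $2$, with a solution whose condition has the order in Theorem 1.1.

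**Proposition 2.5.** *Under the hypotheses of Theorem* 1.1 *there is a strict solution $x$ of* (1.2) *such that*

$$\frac{\operatorname{dist}(x_j,\partial K_j^*)}{\|x_j\|^*}\ge\frac{\tau_j}{2t+1}\quad(j=1,\dots,r),\qquad\kappa(A,x)\le3600\,t\sqrt{\min\{m,d(t)\}}.$$

*Proof.* Let $f_j\in K_j^*$ be a unit vector at which $\tau_j$ is attained, and put $\theta=1/(2t)$. Define

$$A_j'y=\frac{A_jy+\theta\langle f_j,A_jy\rangle e_j}{1+\theta},\qquad(\Phi x)_j=\frac{x_j+\theta\langle x_j,e_j\rangle f_j}{1+\theta}.$$

Then $\|A_j'\|\le1$ and $(A')^*=A^*\Phi$. The map $\Phi$ sends $K^*$ into $K^*$ and $\operatorname{int}K^*$ into $\operatorname{int}K^*$, and it preserves each $\langle x_j,e_j\rangle$.

If $A'y\preceq e$, then $Ay\preceq(1+\theta+\theta\|y\|)e$. The first part of the proof of Lemma 2.1 gives $\|y\|\le t+\frac12+\frac12\|y\|$, so $\|y\|\le3t$. Hence $A'\in\mathcal P$ and $C(A')\le3t$. The remarks after (1.3) give $d(3t)\le9d(t)$. By Theorem 1.1, the system for $A'$ has a strict solution $x'$ with

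$$\kappa(A',x')\le3600\,t\sqrt{\min\{m,d(t)\}}.$$

Let $x=\Phi x'$. This is a strict solution for $A$. If $-x'\preceq h\preceq x'$, then $-x\preceq\Phi h\preceq x$. Thus $\|Ay\|_x^*\ge\|A'y\|_{x'}^*$, and (2.3) gives $\kappa(A,x)\le\kappa(A',x')$. Finally, $x_j\succeq\|x_j\|^*f_j/(2t+1)$, which yields the distance bound. ∎

## 3. Proof of the main results

We begin with Theorem 1.3, which is used in the other two proofs.

*Proof of Theorem* 1.3. Let $t=C(A)$. The negative of a unit maximizer of $v_A$ is a unit vector $y$ with $Ay\preceq e/t$. The single pair $(y,\,2e/t-Ay)$, together with $z=y$, is a certificate of value $2/t$. Hence $\overline\kappa(A)\ge t/2$.

Next take any certificate (2.4) and any signs $\epsilon_i$. The vector $w=\sum\epsilon_iy_i$ satisfies $A(z\pm w)\preceq\mu e$. By (2.1),

$$\Big\|\sum_i\epsilon_iy_i\Big\|\le t\mu. \tag{3.1}$$

Therefore $1\le\pi_1(Y)t\mu$, and Proposition 2.3 gives the upper bound.

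For sharpness, let $0<\varepsilon<1$. Choose finitely many unit functionals $\varphi_j$ with $\max_j\varphi_j(y)\ge(1-\varepsilon)\|y\|$ for all $y$, and use them as the rows of $A$. By Lemma 2.1, $A\in\mathcal P$ and $C(A)\le1/(1-\varepsilon)$. For any finite family $(y_i)$, not all zero, apply (2.5) with

$$u_i=(|\varphi_j(y_i)|)_j,\qquad\mu=\max_{\epsilon_i=\pm1}\Big\|\sum_i\epsilon_iy_i\Big\|.$$

Taking the supremum over families gives $\overline\kappa(A)\ge\pi_1(Y)\ge(1-\varepsilon)\pi_1(Y)C(A)$. ∎

*Proof of Theorem* 1.2. We first reduce to semidefinite cones. For each $j$ there is a linear map $\iota_j:\mathbf S^{\nu_j}\to X_j$ such that

$$\iota_j(\mathrm I)=e_j,\qquad\iota_j(Z)\in K_j\iff Z\in\mathbf S_+^{\nu_j}.$$

Indeed, by homogeneity we may take $e_j$ to be the identity of the associated Jordan algebra. We then use the classification of irreducible symmetric cones [6]. For half-lines and cones of Hermitian matrices, including the exceptional cone, $\iota_j$ is the inclusion of the real symmetric matrices. For second-order cones it is

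$$Z\mapsto\big(\tfrac12(Z_{00}+Z_{11}),\ \tfrac12(Z_{00}-Z_{11}),\ Z_{01},\ 0,\dots,0\big).$$

These maps preserve canonical norms, the functions $\lambda_{\min}^j$, and certificates. By Proposition 2.3, it is enough to treat $K_j=\mathbf S_+^{\nu_j}$.

Let $k$ be as in (1.3), and put

$$L=k\log\frac{2r}k\ge k,\qquad H=\sum_{j\le\lceil k/3\rceil}\max\{\nu_j-2,0\}.$$

Since the ranks are nonincreasing, $\nu_1+\dots+\nu_k\le3H+2k$. Thus $d(t)\le3H+3L$, and

$$\min\{m,d(t)\}\le6\max\big\{\min\{m,H\},\ \min\{m,L\}\big\}. \tag{3.2}$$

We construct an instance for each term of this maximum. Each instance has blocks of norm one, $\dim Y\le m$, and $C(A)\le t$.

*The term involving $H$.* We may assume $H\ge1$. Since $t\ge3$, we have $\lceil k/3\rceil\le(t^2+3)/3\le t^2/2$. Example 2 therefore applies with $\overline p=\min\{m-1,H\}$. By (2.6),

$$\overline\kappa(A)^2\ge\frac{t^2}4\min\{m,H\}.$$

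*The term involving $L$.* If $r\le5$, then $L=k=r\le5$. Example 4 and Theorem 1.3 give $\overline\kappa(A)^2\ge t^2/4\ge t^2L/20$.

If $r\ge6$, then $k\ge6$. Put

$$q_0=\lfloor k/6\rfloor\ge\frac k{12},\qquad p_0=\Big\lfloor\log_3\frac{3r}k\Big\rfloor\ge\frac14\log\frac{2r}k.$$

These positive integers satisfy (2.7), because $2q_03^{p_0}\le(k/3)(3r/k)=r$ and $4q_0+1\le\frac23(t^2+1)+1\le t^2$. So do

$$p=\min\{p_0,m-1\},\qquad q=\min\{q_0,\lfloor(m-1)/p\rfloor\}.$$

Moreover $pq\le m-1$ and

$$pq\ge\min\{p_0q_0,(m-1)/2\}\ge\min\{m,L\}/48.$$

By (2.8), Example 3 has $\overline\kappa(A)^2\ge t^2\min\{m,L\}/192$.

In view of (3.2), one of these instances satisfies $\overline\kappa(A)^2\ge t^2\min\{m,d(t)\}/1152$. Since $1152<34^2$, the theorem follows. ∎

We turn to Theorem 1.1. Let $F$ be a $\nu$-logarithmically homogeneous self-concordant barrier for a cone $Q$, so that $F(\lambda s)=F(s)-\nu\ln\lambda$ for $\lambda>0$. We use two standard facts [10, sect. 5.1], valid at each $s\in\operatorname{int}Q$.

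1. For $u\in Q$, one has $F''(s)[u,u]^{1/2}\le-F'(s)[u]$. In particular, $F$ is nonincreasing in the cone order.
2. If $\rho=F''(s)[h,h]^{1/2}<1$, then $s+h\in\operatorname{int}Q$ and $F(s+h)\le F(s)+F'(s)[h]-\rho-\ln(1-\rho)$.

Since $-\rho-\ln(1-\rho)$ is increasing, they imply that for $u\in Q$

$$a:=-F'(s)[u]<1\quad\Longrightarrow\quad s-u\in\operatorname{int}Q,\quad F(s-u)\le F(s)-\ln(1-a). \tag{3.3}$$

The next lemma bounds a random sum in $Q$ after few terms are discarded. Its bounds do not depend on the size of the terms.

**Lemma 3.1.** *Let $U_1,\dots,U_N$ be independent, finitely supported random vectors in $Q$. Assume that $\mathbb EU_i\preceq M$ for every $i$, where $M\in\operatorname{int}Q$. There is a set $R\subseteq\{1,\dots,N\}$, determined by $U_1,\dots,U_N$, such that*

$$\sum_{i\notin R}U_i\preceq4NM\quad\text{always},\qquad\mathbb E\,2^{|R|}\le2^\nu.$$

*Proof.* Start from $s_0=2NM$. Given $s_{i-1}\in\operatorname{int}Q$, put

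$$s_i'=s_{i-1}+2M,\qquad a_i=-F'(s_i')[U_i],\qquad b_i=-F'(s_i')[M].$$

If $a_i\le1/2$, let $s_i=s_i'-U_i$, which is interior by (3.3). Otherwise put $i$ into $R$ and let $s_i=s_i'$. Define

$$\Psi_i=2^{|R\cap\{1,\dots,i\}|}\exp F(s_i).$$

Convexity gives $F(s_i')\le F(s_{i-1})-2b_i$. If $a_i\le1/2$, then by (3.3) subtracting $U_i$ multiplies $\exp F$ by at most $1/(1-a_i)\le1+2a_i$. If $a_i>1/2$, the new factor $2$ is also at most $1+2a_i$. In both cases

$$\Psi_i\le(1+2a_i)\exp(-2b_i)\,\Psi_{i-1}.$$

Given $U_1,\dots,U_{i-1}$, the number $b_i$ is fixed and the expectation of $a_i$ is at most $b_i$. Since $(1+2b)\exp(-2b)\le1$, we obtain $\mathbb E\Psi_N\le\Psi_0=\exp F(s_0)$.

Finally, $s_N=4NM-\sum_{i\notin R}U_i$ belongs to $Q$, which is the first assertion. Also $s_N\preceq2s_0$, so $\exp F(s_N)\ge2^{-\nu}\exp F(s_0)$. This gives the second. ∎

**Lemma 3.2.** *For every $t\ge1$ there is an integer $\ell\ge0$ with*

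$$t^2\ell\le d(t),\qquad\sum_{j=1}^r\log(1+2^{\nu_j-\ell})\le2d(t).$$

*Proof.* Let $k$ be as in (1.3). For any $\ell\ge0$, the first $k$ terms of the sum contribute at most $\sum_{j\le k}(\nu_j+1)\le d(t)$. If $k=r$, we may therefore take $\ell=0$.

If $k<r$, then $t^2\le k$. Take $\ell=\lceil\nu_k+\log(r/k)\rceil$. Then $t^2\ell\le k\nu_k+k\log(2r/k)\le d(t)$. Each term with $j>k$ is at most $k/(r\ln2)$, so these terms contribute at most $2k\le d(t)$. ∎

*Proof of Theorem* 1.1. If $g$ is a standard Gaussian vector in $Y$, then for every finite family $(y_i)$

$$\sqrt{2/\pi}\sum_i\|y_i\|=\mathbb E\sum_i|\langle g,y_i\rangle|\le\sqrt m\,\max_{\epsilon_i=\pm1}\Big\|\sum_i\epsilon_iy_i\Big\|.$$

Thus Theorem 1.3 gives $\overline\kappa(A)\le t\sqrt{\pi m/2}$. It remains to prove the bound involving $d=d(t)$.

Put $N=\lceil1152\,d\rceil$, and take $\ell$ from Lemma 3.2. Fix $\mu>1/\overline\kappa(A)$. We will show that

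$$t\mu\ge\frac1{8\sqrt{2N}}. \tag{3.4}$$

Letting $\mu$ decrease to $1/\overline\kappa(A)$ then gives $\overline\kappa(A)\le8t\sqrt{2N}<400\,t\sqrt d$. We may assume $t\mu\le1/\sqrt N$, as (3.4) is clear otherwise.

*Step 1: sampling from a certificate.* By Proposition 2.3 there is a certificate $z$, $(y_i,u_i)$ of value less than $\mu$. We may omit its pairs with $y_i=0$. Put $M=\mu e-Az$. Then $M\in\operatorname{int}K$ and $\sum u_i\preceq M$.

Let $(V,U)$ be the random pair equal to $(y_i,u_i)/\|y_i\|$ with probability $\|y_i\|$. Then

$$\|V\|=1,\qquad-U\preceq AV\preceq U,\qquad\mathbb EU\preceq M.$$

By (3.1), we also have $\mathbb E|\langle\theta,V\rangle|\le t\mu$ for every unit vector $\theta$.

Take independent copies $(V_i,U_i)$, $i=1,\dots,N$, and write $U_{ij}$ for the $j$th block of $U_i$. Let

$$W=\max_{\|\theta\|=1}\sum_{i=1}^N|\langle\theta,V_i\rangle|.$$

Let $\epsilon_i$ be independent uniform signs. Symmetrization, followed by the contraction principle for the 1-Lipschitz function $|\cdot|$ (see [2, Chap. 11]), gives

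$$\mathbb EW\le Nt\mu+2\,\mathbb E\max_{\|\theta\|=1}\sum_i\epsilon_i|\langle\theta,V_i\rangle|\le Nt\mu+2\,\mathbb E\Big\|\sum_i\epsilon_iV_i\Big\|\le3\sqrt N.$$

Apply Lemma 3.1 in each block separately. We obtain sets $R_j$ with

$$\sum_{i\notin R_j}U_{ij}\preceq4NM_j,\qquad\mathbb E\,2^{|R_j|}\le2^{\nu_j}. \tag{3.5}$$

Let $Z=\sum_j\max\{|R_j|-\ell,0\}$. By Jensen's inequality and Lemma 3.2,

$$\mathbb EZ\le\sum_j\mathbb E\log(1+2^{|R_j|-\ell})\le\sum_j\log(1+2^{\nu_j-\ell})\le2d.$$

The variable $W/(3\sqrt N)+Z/(2d)$ thus has expectation at most $2$. Fix an outcome for which

$$W\le6\sqrt N,\qquad Z\le4d\le N/4.$$

*Step 2: selecting a subfamily.* Call a set $S\subseteq\{1,\dots,N\}$ *bad* if $|S|\le\ell$ and some signed sum of the $V_i$, $i\in S$, has norm greater than $12\sqrt\ell$. The empty set is not bad.

Choose a maximal family $S_1,\dots,S_q$ of pairwise disjoint bad sets, with corresponding signed sums $w_1,\dots,w_q$. By the parallelogram law, some signed sum of $w_1,\dots,w_q$ has squared norm at least $144q\ell$. It is a signed sum over distinct indices of the $V_i$, so its norm is at most $W$. Therefore

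$$|S_1\cup\dots\cup S_q|\le q\ell\le W^2/144\le N/4.$$

Delete these sets from $\{1,\dots,N\}$. For each $j$, also delete $\max\{|R_j|-\ell,0\}$ elements of $R_j$. The remaining set $I$ has $|I|\ge N/2$, and $|I\cap R_j|\le\ell$ for every $j$. By maximality, no subset of $I$ is bad. Hence, for all $j$ and all signs,

$$\Big\|\sum_{i\in I\cap R_j}\epsilon_iV_i\Big\|\le12\sqrt\ell. \tag{3.6}$$

*Step 3: comparison with the condition number.* By the parallelogram law again, there are signs for which $w=\sum_{i\in I}\epsilon_iV_i$ has $\|w\|\ge\sqrt{N/2}$.

For each $j$, split this sum into its parts over $I\setminus R_j$ and $I\cap R_j$. Bound the image of the first part by (3.5), using $\pm A_jV_i\preceq U_{ij}\in K_j$. Bound the image of the second by (3.6), (NC), and $\|A_j\|\le1$. We obtain

$$\pm A_jw\preceq4NM_j+12\sqrt\ell\,e_j.$$

Since $M=\mu e-Az$, this reads $A(4Nz\pm w)\preceq(4N\mu+12\sqrt\ell)\,e$. Now (2.1) gives

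$$\sqrt{N/2}\le\|w\|\le4Nt\mu+12\,t\sqrt\ell.$$

Finally, $t^2\ell\le d\le N/1152$, so $12\,t\sqrt\ell\le\frac12\sqrt{N/2}$. Thus $4Nt\mu\ge\frac12\sqrt{N/2}$, which is (3.4). ∎
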